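\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb,times}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\Fo{\mathbf{FOR}}
\def\Lmin{\mathbf{L}_{\min}}
\def\Lequ{\mathbf{L}_{\mathbf{equ}}}
\def\Cmin{{\mathcal C}_{\min}}
\def\Cequ{{\mathcal C}_{\mathbf{equ}}}
\def\Up{\mathtt{Up}}
\def\cost{\mathtt{cost}}
\def\dom{\mathtt{dom}}
\def\val{\mathtt{val}}
\def\cl{\mathtt{cl}}
\def\cov{\mathtt{cov}}
\def\Read{\mathtt{read}}
\def\Bind{\mathtt{let}}
\begin{document}
\title{Arity and size of reductions in minimal intuitionistic public announcement logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
To eliminate announcements over birelational frames without confluence, Balbiani, van Ditmarsch, Gencer and Lerouvillois replace necessity by a binary connective. We determine how much can be gained by choosing other connectives. Our main result is a trade-off. If all isomorphism-invariant connectives of arity at most $k$ are allowed, then eliminating the announcements from a formula of size $n\geq k\geq2$ takes, in the worst case, between $2^{\Omega(n/k)-2}$ and $2^{O(n/k)}$ occurrences of connectives. We also answer a question of these authors: no unary connectives, added to the intuitionistic ones, give a reduction axiom for necessity. Finally, for the dual binary connective that they propose, no invariant binary connectives give reduction axioms, whereas one ternary connective does. The results hold over all frames and over all frames whose accessibility relation is an equivalence relation. The lower bound for unary connectives uses finite frames, and the other two use countably infinite frames.
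\end{abstract}

\section{Introduction}
$\Lmin$ and $\Lequ$, the intuitionistic public announcement logics of Balbiani, van Ditmarsch, Gencer and Lerouvillois~\cite{BDGL}, are determined by the class $\Cmin$ of all birelational frames $(W,\leq,R)$ and by the class $\Cequ$ of those in which $R$ is an equivalence relation. No confluence condition links $\leq$ and $R$, and the usual reduction axiom for $\square$ fails. The remedy of~\cite{BDGL} is a change of language: $\square$ gives way to a binary connective $\triangleright$ of relativized necessity, after which every formula has an equivalent without announcements.

This remedy raises three questions. The first, left open in the introduction of~\cite{BDGL}, is whether a change of language is needed at all. The second is whether the remedy extends to the dual $\triangleleft$ of $\triangleright$, which is proposed in the conclusion of~\cite{BDGL}. The third concerns size: if connectives may be chosen so that reductions exist, can they be chosen so that reductions are short?

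We answer these questions by lower bounds that apply to all choices of connectives at once. A connective is any way of attaching to each frame an operation on its increasing sets, and it is invariant if it commutes with isomorphisms. Every connective whose truth condition is written in first-order, higher-order, fixed-point or infinitary logic over $\leq$ and $R$ is invariant. A {\em $k$-formula}\/ is a formula without announcements whose connectives are invariant and have arity at most $k$.

The earlier lower bounds that we know for eliminating announcements concern a fixed classical target language. Lutz~\cite{Lutz} proved an exponential bound over all Kripke models, French {\em et al.}~\cite{French} proved one for $\mathbf{S5}$ with at least four agents, and van Ditmarsch {\em et al.}~\cite{DFHI} proved one for a single modality and a single atom. See also~\cite{Pfau} on modal circuits versus formulas over preorders. Such bounds need not survive a change of connectives. For instance, the formulas obtained by iterating $A\mapsto[A]B$ with $B$ fixed have equivalents of linear size once one suitable connective is added. The effect of the connectives on succinctness has been studied for Boolean bases by Berkholz, Kuske and Schwarz~\cite{BKS} and for generalized boxes by Schnoor~\cite{Schnoor}. We know of no earlier exponential lower bound for announcements that holds against all invariant connectives of a given arity.

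As for expressivity, $\triangleright$ is a constructive strict implication, and strict implication is known not to be definable from $\square$~\cite{LV}. Our first result replaces $\square$ by arbitrary unary connectives. That relativization may call for an extra argument is familiar from the quantifier ``most''~\cite{BC} and from relativized common knowledge~\cite{BEK}. Results that exclude a whole class of quantifiers or modalities at once can be found in~\cite{Hella,HR}.

Sections~\ref{s:syntax} and~\ref{s:semantics} contain the definitions. Sections~\ref{s:necessity} and~\ref{s:possibility} answer the first two questions. Section~\ref{s:translation} gives the upper bound for the third, and Sections~\ref{s:circuits} and~\ref{s:supports} prepare the matching lower bound of Section~\ref{s:optimality}. Write $\cost_{\mathcal C}(n,k)$ for the number of occurrences of connectives needed, in the worst case, by a $k$-formula equivalent over ${\mathcal C}$ to a formula of~\cite{BDGL} of size at most $n$. The three answers are as follows.

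\medskip\noindent
{\bf Proposition~\ref{p:unary}.} No formula built from atoms with the intuitionistic connectives and arbitrary unary connectives is equivalent to $[p]\square q$ over the finite linear frames in $\Cequ$.

\medskip\noindent
{\bf Proposition~\ref{p:binary}.} There is a countable linear frame in $\Cequ$ over which $[p](q\triangleleft r)$ is equivalent to no $2$-formula.

\medskip\noindent
{\bf Proposition~\ref{p:main}.} There is $\alpha>0$ such that for all $n\geq k\geq 2$,
\[
2^{\alpha n/k-2}\leq\cost_{\Cequ}(n,k)\leq\cost_{\Cmin}(n,k)\leq2^{10n/k}.
\]

In particular, reductions of polynomial size by invariant connectives exist exactly when the arity may grow at least as fast as $n/\log n$, up to a constant factor. For background on intuitionistic and modal logic see~\cite{CZ}, and for public announcements see~\cite{DHK}.

\section{Syntax}\label{s:syntax}
Atoms $p,q,\ldots$ are taken from a countably infinite set. The set $\Fo$ of formulas of~\cite{BDGL} is given by
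\[
A::=p\mid\bot\mid\top\mid(A\vee A)\mid(A\wedge A)\mid(A\rightarrow A)\mid(A\triangleright A)\mid[A]A.
\]
A member of $\Fo$ is {\em modal}\/ if it contains no announcement. We abbreviate $\top\triangleright A$ as $\square A$.

We also consider further connectives $\star$, each of some arity $l\geq0$, which form $\star(A_1,\ldots,A_l)$ from $A_1,\ldots,A_l$. The announcement operator is not a connective. A formula built from atoms by connectives alone is {\em static}. The {\em size}\/ $\|A\|$ of a formula $A$ is the number of nodes of its syntax tree, and $\#A$ is the number of occurrences of connectives in $A$. If $A$ is static and its connectives have arity at most $k$ then $\#A\leq\|A\|\leq k\cdot\#A+1$.

\section{Semantics}\label{s:semantics}
A {\em frame}\/ $F=(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation. It is {\em linear}\/ if $\leq$ is a linear order. Let $\Up(F)$ be the set of subsets of $W$ that are {\em increasing}, i.e.\ upward closed for $\leq$. A {\em model}\/ $M=(F,V)$ assigns to each atom $p$ a set $V(p)\in\Up(F)$. Atoms, $\bot$, $\top$, $\vee$, $\wedge$ and $\rightarrow$ have their usual intuitionistic truth conditions. Following~\cite{BDGL},
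\begin{itemize}
\item $M,s\models A\triangleright B$ iff $M,u\models B$ whenever $s\leq t$, $tRu$ and $M,u\models A$,
\item $M,s\models A\triangleleft B$ iff there are $t\leq s$ and $u$ with $tRu$, $M,u\not\models A$ and $M,u\models B$,
\item $M,s\models[A]B$ iff $M^{+A},t\models B$ whenever $s\leq t$ and $M,t\models A$,
\end{itemize}
where $M^{+A}$ is the restriction of $M$ to the truth set of $A$.

In general, a {\em connective}\/ $\star$ of arity $l$ is given by a function $\star_F:\Up(F)^l\rightarrow\Up(F)$ for each frame $F$. The truth set of $\star(A_1,\ldots,A_l)$ is obtained by applying $\star_F$ to the truth sets of $A_1,\ldots,A_l$. All truth sets are increasing, a property called {\em heredity}.

The connective $\star$ is {\em invariant}\/ if
\[
f(\star_F(U_1,\ldots,U_l))=\star_{F'}(f(U_1),\ldots,f(U_l))
\]
for all isomorphisms $f:F\rightarrow F'$ and all $U_1,\ldots,U_l\in\Up(F)$. The connectives $\bot,\top,\vee,\wedge,\rightarrow,\triangleright,\triangleleft$ are invariant, and so is the $l$-ary connective defined by a modal formula in $l$ atoms. We say that $f$ {\em fixes}\/ a set $U$ if $f(U)=U$. The lower bounds use invariance only in the following form:
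\begin{description}
\item[$(\mathbf{INV})$] an automorphism of $F$ that fixes $U_1,\ldots,U_l$ fixes $\star_F(U_1,\ldots,U_l)$.
\end{description}

Two formulas are {\em equivalent over}\/ a class ${\mathcal C}$ of frames if they have the same truth set in every model based on a frame in ${\mathcal C}$. A {\em $k$-formula}\/ is a static formula whose connectives are invariant and of arity at most $k$. For $k\geq2$, let $\cost_{\mathcal C}(n,k)$ be the least $N$ such that every $A\in\Fo$ with $\|A\|\leq n$ is equivalent over ${\mathcal C}$ to a $k$-formula $B$ with $\#B\leq N$. The connectives of $B$ may depend on $A$.

\section{Necessity}\label{s:necessity}
Reduction axioms for a language containing $\square$ must provide a static equivalent of $[p]\square q$. Proposition~\ref{p:unary} shows that unary connectives cannot provide one, even if they are neither invariant nor monotone. It applies in particular to $\square$ alone, which settles the question of~\cite{BDGL}, and to the four modal connectives of~\cite{BG} taken together.

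\begin{proposition}\label{p:unary}
No formula built from atoms with $\vee,\wedge,\rightarrow$ and arbitrary connectives of arity at most $1$ is equivalent to $[p]\square q$ over the finite linear frames in $\Cequ$.
\end{proposition}
\begin{proof}
Suppose that $B$ is such a formula and is equivalent to $[p]\square q$ over these frames. Let $d>\|B\|$. Let $F$ have domain $W=\{1,\ldots,2^d+d-1\}$ with the usual order. Its $R$-classes are indexed by $0\leq i<d$. Class $i$ consists of $2^i$ times each odd number below $2^{d-i}$, together with the point $2^d+i$. Put $U_a=\{s\in W:s>a\}$. For $0\leq a<b<2^d$, let $M_{a,b}$ be the model on $F$ in which $V(p)=U_a$, $V(q)=U_b$ and all other atoms are false everywhere.

Let $i$ be the highest binary position at which $a$ and $b$ differ. The interval $(a,b]$ contains a multiple of $2^i$ and no multiple of $2^{i+1}$. Hence the largest point related to a member of $U_a\setminus U_b$ is $2^d+i$, which lies in $U_a$. Thus the truth set of $[p]\square q$ in $M_{a,b}$ is $U_{2^d+i}$.

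{\bf We claim that for each subformula $C$ of $B$ there is a set ${\mathcal F}_C$ of at most $\|C\|$ functions on $\Up(F)$ such that, in each $M_{a,b}$, the truth set of $C$ is $f(U_a)$ or $f(U_b)$ for some $f\in{\mathcal F}_C$.}
For $p$ and $q$, take the identity. For other atoms and for nullary connectives, take a constant function. For $\star(D)$, take $\{\star_F\circ f:f\in{\mathcal F}_D\}$. As $F$ is linear, the truth set of $D\vee D'$, $D\wedge D'$ or $D\rightarrow D'$ is the truth set of $D$, the truth set of $D'$, or $W$. In these cases take ${\mathcal F}_D\cup{\mathcal F}_{D'}$ together with the constant function $W$. This proves the claim.

For $0\leq a<2^d$, let $I(a)$ be the set of $i<d$ such that $U_{2^d+i}=f(U_a)$ for some $f\in{\mathcal F}_B$. Then $|I(a)|<d$, and for $a\neq b$ the highest position at which $a$ and $b$ differ lies in $I(a)\cup I(b)$. We now choose binary digits from position $d-1$ downwards.\footnote{Halving arguments of this kind are standard in lower bounds for range queries; see~\cite{AS}.} Once the digits above position $i$ are chosen, there is a choice of digit $i$ such that all numbers $a$ with the resulting prefix have $i\in I(a)$. Otherwise there would be $a,b$ whose highest differing position is $i$, with $i\notin I(a)\cup I(b)$. The number $a$ obtained at the end has $|I(a)|=d$, a contradiction.\qed
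\end{proof}

Over $\Cequ$ one can say more: the connective chosen in~\cite{BDGL} is forced.

\begin{proposition}\label{p:forced}
A static language containing $\vee,\wedge,\rightarrow$ has a formula equivalent over $\Cequ$ to $[p]\square q$ if and only if it has a formula equivalent over $\Cequ$ to $p\triangleright q$.
\end{proposition}
\begin{proof}
By the truth conditions, $[p]\square q$ is equivalent to $p\rightarrow(p\triangleright q)$. This gives the direction from right to left.

Conversely, equivalence of static formulas is preserved by substitution. So the language expresses $A\rightarrow(A\triangleright B)$, where $B=p\rightarrow q$ and $A=p\vee B$. By heredity, a point satisfies $A$ and not $B$ exactly when it satisfies $p$ and not $q$. Hence $A\triangleright B$ is equivalent to $p\triangleright q$. As $R$ is reflexive, $p\triangleright q$ implies $B$, and $B$ implies $A$. Therefore $p\triangleright q$ is equivalent to $B\wedge(A\rightarrow(A\triangleright B))$.\qed
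\end{proof}

\section{Possibility}\label{s:possibility}
In the truth condition of $\triangleleft$, the intermediate point $t$ lies below $s$, so an announcement may delete it while keeping $s$. Accordingly, let $\nabla(A,B,C)$ hold at $s$ if there are $t\leq s$ and $u$ such that $tRu$, $u\not\models A$, $u\models B$ and $t\models C$. This connective is invariant, and $A\triangleleft B$ is equivalent to $\nabla(A,B,\top)$.

\begin{proposition}\label{p:ternary}
Every formula of the extension of $\Fo$ by $\nabla$ is equivalent over $\Cmin$ to a static formula of this extension.
\end{proposition}
\begin{proof}
At a point satisfying $D$, a formula $[D]A$ holds in $M$ exactly when $A$ holds in $M^{+D}$. So at such a point, $\nabla(A,B,C)$ holds in $M^{+D}$ exactly when $\nabla([D]A,D\wedge[D]B,D\wedge[D]C)$ holds in $M$. Hence
\[
[D]\nabla(A,B,C)\leftrightarrow\big(D\rightarrow\nabla([D]A,\,D\wedge[D]B,\,D\wedge[D]C)\big)
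\]
is valid. The reduction axioms $(\mathbf{RA}1)$--$(\mathbf{RA}7)$ of~\cite{BDGL}, which treat atoms and $\bot,\top,\vee,\wedge,\rightarrow,\triangleright$, stay valid, since they use no property of their subformulas other than heredity. Now eliminate the announcements one at a time, innermost first.\qed
\end{proof}

To show that the third argument cannot be avoided, we build a linear frame. It can be pictured as the boundary of a planar tree with three marked ends, unrolled onto a line. The three ends determine a centre. If only two are given, one can still translate the tree along the path that joins them. The proof uses only the explicit description that follows.

Take the ordered alphabet
\[
0<1<2<\cdots\ \cdots<\bar2<\bar1<\bar0,
\]
in which $n$ and $\bar n$ have the parity of $n$. Let $\Omega$ be the set of words consisting of zero or more even letters followed by one odd letter, ordered lexicographically. For $y\in\Omega$, let $y^*$ result from $y$ by adding or removing the bar on its last letter.

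Let $W$ be the set of triples $(i,n,y)$ with $i,n\in\Z$, where $y\in\Omega$ if $n$ is even and $y$ is the empty word if $n$ is odd. In the second case we write $(i,n)$. Order $W$ lexicographically, and call $i$ the {\em column}\/ of $(i,n,y)$.

Let $\sigma(i,n,y)=(i+1,n,y)$. Let $\mu$ be the involution of $W$ that exchanges $(i,n,y)$ with $(i,n,y^*)$ for even $n$, and exchanges $(i,n)$ with $(i+1,-n)$ for odd $n>0$. The maps $\sigma$ and $\mu$ commute. For $d\in\{2,3\}$, let $F_d=(W,\leq,R_d)$, where the classes of $R_d$ are the orbits of the group generated by $\mu$ and $\sigma^d$. Finally, let $U_i$ be the union of the columns $j\geq i$, and let ${\mathcal U}=\{\emptyset,W\}\cup\{U_i:i\in\Z\}$.

\begin{proposition}\label{p:ends}
For all $U,U'\in{\mathcal U}$, some automorphism of $F_3$ fixes $U$ and $U'$ and fixes no increasing set outside ${\mathcal U}$.
\end{proposition}
\begin{proof}
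{\bf We claim that $F_3$ is isomorphic to $F_2$.} Merge columns $3i+1$ and $3i+2$ by putting
\[
\begin{array}{lll}
f(3i,n,y)&=(2i,n,y)&\quad\text{for all }n,\\
f(3i+1,n,y)&=(2i+1,n,y)&\quad\text{for }n<0,\\
f(3i+1,n,y)&=(2i+1,0,ny)&\quad\text{for }n\geq0,\\
f(3i+2,-n,y)&=(2i+1,0,\bar ny)&\quad\text{for }n\geq0,\\
f(3i+2,n,y)&=(2i+1,n,y)&\quad\text{for }n>0,
\end{array}
\]
where $ny$ and $\bar ny$ are concatenations. Sorting the words of $\Omega$ by their first letter shows that $f$ is an increasing bijection. Clearly $f\sigma^3=\sigma^2f$.

Moreover $f\mu=\mu f$. At points with even second coordinate, this holds because prefixing a letter commutes with $*$. For odd $n>0$, the three kinds of $\mu$-pairs are mapped to $\mu$-pairs:
\[
\begin{array}{lll}
\{(3i,n),(3i+1,-n)\}&\mapsto\ &\{(2i,n),(2i+1,-n)\},\\
\{(3i+1,n),(3i+2,-n)\}\ &\mapsto&\{(2i+1,0,n),(2i+1,0,\bar n)\},\\
\{(3i+2,n),(3i+3,-n)\}&\mapsto&\{(2i+1,n),(2i+2,-n)\}.
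\end{array}
\]
So $f$ is an isomorphism from $F_3$ to $F_2$.

{\bf We claim that $g(i,n,y)=(i,n+2(-1)^i,y)$ is an automorphism of $F_2$ whose fixed increasing sets are the members of ${\mathcal U}$.}
The classes of $R_2$ are the sets $\{(j,n,y),(j,n,y^*):j\equiv i\bmod2\}$ for even $n$, and the sets $\{(j,(-1)^jn):j\in\Z\}$ for odd $n$. The increasing bijection $g$ permutes the classes of each kind, and it fixes every column. Each orbit of $g$ is unbounded below in its column, so a fixed increasing set contains every column that it meets. This proves the claim.

It follows that $f^{-1}gf$ is an automorphism of $F_3$ whose fixed increasing sets are $\emptyset$, $W$ and the $U_i$ with $i\not\equiv2\bmod3$. Since $\sigma$ is an automorphism of $F_3$, conjugation by its powers replaces the residue $2$ by any other residue. The sets $U$ and $U'$ involve at most two residues, so one of these three automorphisms is as required.\qed
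\end{proof}

\begin{proposition}\label{p:binary}
The frame $F_3$ is a countable linear frame in $\Cequ$ over which $[p](q\triangleleft r)$ is equivalent to no $2$-formula.
\end{proposition}
\begin{proof}
Let $V(p)=U_0$, $V(r)=U_1$ and $V(q)=U_2$, and let all other atoms be false everywhere. By Proposition~\ref{p:ends} and $(\mathbf{INV})$, the family ${\mathcal U}$ is closed under all invariant connectives of arity at most $2$. So it contains the truth set of every $2$-formula.

The points satisfying $r$ and not $q$ form column $1$. The points of column $0$ that are $R_3$-related to column $1$ are the $(0,n)$ with $n$ odd and positive. Announcing $p$ deletes the negative columns. Hence $[p](q\triangleleft r)$ holds at $(0,1)$ and fails at $(0,-1)$, and its truth set is not in ${\mathcal U}$.\qed
\end{proof}

Invariance is needed here. Since $\Up(F_3)$ is infinite, it has a pairing function, and so every ternary operation on it is a composite of binary ones~\cite{Sierpinski}.

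\section{Translation}\label{s:translation}
From now on, the formulas to be reduced belong to $\Fo$. Proposition~\ref{p:upper} shows that connectives of arity $k$ divide the exponent of the usual translation by a factor proportional to $k$.

\begin{proposition}\label{p:upper}
Let $n\geq k\geq2$. Every $A\in\Fo$ with $\|A\|\leq n$ is equivalent over $\Cmin$ to a $k$-formula $B$ with $\#B\leq2^{10n/k}$, whose connectives are defined by modal formulas.
\end{proposition}
\begin{proof}
Given a model, attach two increasing sets to each node $v$ of the syntax tree of $A$: the domain $\dom(v)$ of the submodel in which $v$ is evaluated, and the truth set $\val(v)\subseteq\dom(v)$ of $v$ in that submodel. At the root, $\dom$ is $\top$ and $\val$ is the truth set of $A$. The truth conditions give the following equations, where connectives denote operations of the original frame.
\begin{itemize}
\item If $v$ is a leaf labelled $C$ then $\val(v)=\dom(v)\wedge C$.
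\item If $v=v'\circ v''$ with $\circ\in\{\vee,\wedge,\rightarrow,\triangleright\}$ then $\dom(v')=\dom(v'')=\dom(v)$ and $\val(v)=\dom(v)\wedge(\val(v')\circ\val(v''))$.
\item If $v=[v']v''$ then $\dom(v')=\dom(v)$, $\dom(v'')=\val(v')$ and $\val(v)=\dom(v)\wedge(\val(v')\rightarrow\val(v''))$.
\end{itemize}
Traverse the tree depth first from left to right, listing $\dom(v)$ on entering $v$ and $\val(v)$ on leaving it. Each set is then computed from earlier ones and from atoms, by a program that does not depend on the model. The program applies connectives of arity at most $2$ at most $2n+1$ times. Unfolding it gives a $2$-formula with fewer than $2^{2n+1}$ connectives. This settles the case $k=2$.

Let $k\geq3$ and $l=\lfloor(k-1)/2\rfloor$, so that $l\geq k/4$. As long as at least $l$ nodes remain, detach a minimal subtree with at least $l$ nodes. This cuts the tree into at most $1+n/l$ connected pieces, each with at most $2l-1$ nodes. An {\em exit}\/ of a piece is a node outside the piece whose parent is inside it. Every exit is the root of another piece. The exits of a piece and the leaves of $A$ in it number at most $2l$ together.

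Keep only the sets $\dom(v)$ and $\val(v)$ for which $v$ is the root of a piece. There are $N\leq2+8n/k\leq10n/k$ of them. Consider a piece with root $v$ and compose the equations at its nodes. This expresses $\val(v)$, and $\dom(u)$ for each exit $u$, by a modal formula in $\dom(v)$, the atoms of the piece and the sets $\val(u')$ of exits $u'$ that are listed earlier. These are at most $2l+1\leq k$ arguments.

We obtain a program with $N$ steps, each applying one connective of arity at most $k$ to atoms and to pairwise distinct earlier steps. By induction, step $i$ unfolds into a formula with at most $1+\sum_{1\leq j<i}2^{j-1}=2^{i-1}$ connectives.\qed
\end{proof}

\section{Circuits}\label{s:circuits}
Fix $k\geq2$ and $m\geq1$. In this section we define a circuit, a model $M$ in which the nodes of the circuit are represented by cuts in a linear order, and a formula $A_m$ of size $O(km)$ that evaluates the circuit. Announcements allow $A_m$ to use an intermediate result many times. In the next section we show that, because $M$ is based on a very symmetric frame, a subformula of a $k$-formula can retain at most six nodes of the circuit.

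\paragraph{The circuit.}
The {\em nodes}\/ are inputs and gates. Each gate has two distinct {\em arguments}, left and right, and a {\em wire}\/ goes from each argument to the gate. Start with an input $x_0$. For $j=1,\ldots,m$, {\em block $j$}\/ consists of the following gates.
\begin{itemize}
\item There are $512$ {\em legs}. A leg is a sequence $g_1,\ldots,g_{6k+1}$ of gates. The left argument of $g_1$ is $x_{j-1}$, and the left argument of $g_{i+1}$ is $g_i$. The right argument of each $g_i$ is a new input, used nowhere else.
\item There are $511$ {\em tree gates}. They are the inner nodes of a complete binary tree of height $9$ whose leaves are the last gates of the legs. The arguments of a tree gate are its children. The root is $x_j$.
\end{itemize}
Number the wires leaving each node $1,2,\ldots$; there are at most $512$ of them. A set of nodes is {\em closed}\/ if it contains every gate whose two arguments it contains. Let $\cl(S)$ be the least closed set containing $S$. A member of $\cl(S)\setminus S$ is a gate with both arguments in $\cl(S)$.

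\paragraph{The linear order.}
Let $K$ be the additive group of finitely supported functions $\Q\rightarrow\Z$. Put $a<b$ if $a(\gamma)<b(\gamma)$ at the largest $\gamma$ where $a$ and $b$ differ. This makes $K$ a countable linearly ordered group. Let $E=2K$, and let $\varepsilon\in K$ take the value $1$ at $0$ and the value $0$ elsewhere. For a wire $e$, put $a_e=0$ if $e$ supplies a left argument and $a_e=2\varepsilon$ if it supplies a right argument.

For each node $v$, with $d\geq0$ outgoing wires, choose a {\em colouring}\/ $\chi_v:\Q\rightarrow E^d$, with one component $\chi_e:\Q\rightarrow E$ for each outgoing wire $e$. We require that every member of $E^d$ has a dense preimage and that $\chi_e(0)=a_e$ for each $e$. This is possible because $E^d$ is countable.

Let $\Lambda_v$ be a copy of $K$ followed by $512$ copies of $\Q$. We call these copies the {\em segments}\/ of $v$. Their elements are written $\langle v,a\rangle$ for $a\in K$, and $\langle v,i,\gamma\rangle$ for $1\leq i\leq512$ and $\gamma\in\Q$. Let $\Lambda$ be a concatenation of all the $\Lambda_v$ in which every gate comes before its arguments. For $u\in\Lambda$, put $u^+=\{s\in\Lambda:s>u\}$. The node $v$ is represented by
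\[
X_v=\langle v,1,0\rangle^+.
\]
If $v$ is an argument of $g$ then $X_v\subseteq X_g$. Let $\rho_1,\rho_2,\rho_3$ be the relations on $\Lambda$ consisting of the following pairs:
\begin{itemize}
\item $t\,\rho_1\,u$ whenever $t<u$,
\item $\langle v,i+1,\gamma\rangle\,\rho_2\,\langle v,i,\gamma\rangle$ whenever $i<512$,
\item $\langle g,\chi_e(\gamma)\rangle\,\rho_3\,\langle v,i,\gamma\rangle$ whenever $e$ is the $i$-th wire leaving $v$ and $e$ enters $g$,
\item $\langle v,1,\gamma\rangle\,\rho_3\,\langle v,a\rangle$ whenever $a(\gamma)$ is odd.
\end{itemize}
For increasing $X,Y\subseteq\Lambda$, let $X\triangleright_iY$ be the set of $s\in\Lambda$ for which there are no $t\geq s$ and $u\in X\setminus Y$ with $t\,\rho_i\,u$.

\paragraph{The model.}
Take six {\em tracks}\/ $\Lambda\times\{1\},\ldots,\Lambda\times\{6\}$. The first five carry the order of $\Lambda$, the sixth carries the reverse order, and different tracks are incomparable. The {\em links}\/ are the following unordered pairs:
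\[
\begin{array}{ll}
\{(t,i),(u,4)\}&\quad\text{for }i\leq3\text{ and }t\,\rho_i\,u,\\
\{(t,5),(t,i)\}&\quad\text{for }i\leq4\text{ and }t\in\Lambda,\\
\{(t,6),(t,4)\}&\quad\text{for }t\in\Lambda.
\end{array}
\]
We turn the links into equivalence classes as in the proof of~\cite[Proposition~12]{BDGL}. The points of the frame $F$ are the pairs $(z,\ell)$ where $\ell$ is a link and $z\in\ell$. Such a point lies {\em over}\/ $z$. Put $(z,\ell)\leq(z',\ell')$ if $z\leq z'$, and $(z,\ell)R(z',\ell')$ if $\ell=\ell'$. Then $F$ is a countable frame in $\Cequ$. Every element of a track lies on a link, so an increasing set of $F$ amounts to one increasing set on each track.

The model $M$ on $F$ is defined as follows. For $i\leq6$, the atom $q_i$ holds exactly over track $i$. For each input $v$, the atom $p_v$ holds exactly over $X_v\times\{4\}$. All other atoms are false everywhere.

The sixth track serves as a memory. For increasing $Z\subseteq\Lambda$, let $M_Z$ result from $M$ by deleting the points over $Z\times\{6\}$. Thus $M=M_\emptyset$. The {\em value}\/ of a formula in $M_Z$ is the increasing set of all $t\in\Lambda$ such that the formula holds over $(t,4)$. Define
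\[
\begin{array}{rcl}
A\triangleright_iB&\ =\ &q_5\triangleright\big(q_i\triangleright((q_4\wedge A)\triangleright B)\big)\qquad(i=1,2,3),\\[2pt]
\Read&=&q_6\triangleright\bot,\\[2pt]
\Bind(A,B)&=&\big[q_6\rightarrow((q_4\wedge A)\triangleright\bot)\big]B.
\end{array}
\]

\begin{proposition}\label{p:values}
Let $A$ and $B$ have values $X$ and $Y$ in $M_Z$. Then, in $M_Z$, $\mathbf{(i)}$~the value of $A\triangleright_iB$ is $X\triangleright_iY$, $\mathbf{(ii)}$~the value of $\Read$ is $Z$, and $\mathbf{(iii)}$~the value of $\Bind(A,B)$ is the value that $B$ has in $M_{Z\cup X}$.
\end{proposition}
\begin{proof}
$\mathbf{(i)}$ The elements of track $4$ linked to $(t,i)$ are the $(u,4)$ with $t\,\rho_i\,u$. So $(q_4\wedge A)\triangleright B$ holds over $(s,i)$ iff $s\in X\triangleright_iY$. The only element of track $i$ linked to $(t,5)$ is $(t,i)$, and the only element of track $5$ linked to $(t,4)$ is $(t,5)$. Hence the two outer occurrences of $\triangleright$ copy this increasing set to track $5$ and then to track $4$.

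$\mathbf{(ii)}$ The formula $\Read$ holds over $(s,4)$ iff for every $t\geq s$ the point over $(t,6)$ has been deleted. This means that $s\in Z$.

$\mathbf{(iii)}$ The announced formula holds over tracks $1$ to $5$. Let $s\notin Z$. As track $6$ is reversed, the announced formula holds over $(s,6)$ iff no $t\leq s$ belongs to $X$, that is, iff $s\notin X$. So the announcement produces $M_{Z\cup X}$. It deletes nothing over track $4$, and the statement follows by heredity.\qed
\end{proof}

\begin{proposition}\label{p:formula}
There is a formula $A_m\in\Fo$ whose value in $M$ is $X_{x_m}$ and whose size is at most $\kappa km$, where $\kappa$ is a constant independent of $k$ and $m$.
\end{proposition}
\begin{proof}
{\bf Wires.} Let $e$ be the $i$-th wire leaving $v$, let it enter $g$, and let $A$ have value $X_v$ in $M_Z$. Let $A'$ result from $A$ by applying $C\mapsto\top\triangleright_2C$ exactly $i-1$ times. The partial map $\langle w,j,\gamma\rangle\mapsto\langle w,j+1,\gamma\rangle$ is increasing on $\Lambda$, so $A'$ has value $u^+$, where $u=\langle v,i,0\rangle$. Then $\top\triangleright_1A'$ has value $u^+\cup\{u\}$. The only $t$ with $t\,\rho_3\,u$ is $\langle g,a_e\rangle$. Therefore
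\[
\Psi_e(A)=(\top\triangleright_1A')\triangleright_3A'
\]
has value $\langle g,a_e\rangle^+$.

{\bf Gates.} Let $g$ have left argument $v$ and right argument $v'$, with wires $e$ and $e'$. Let $A$ and $B$ have values $X_v$ and $X_{v'}$ in $M_Z$. The difference of the values of $\Psi_e(A)$ and $\Psi_{e'}(B)$ is $\{\langle g,a\rangle:0<a\leq2\varepsilon\}$. Every such $a$ vanishes at all positive rationals, and one of them, $\varepsilon$, is odd at $0$. Therefore
\[
\Phi_g(A,B)=\Psi_e(A)\triangleright_3\Psi_{e'}(B)
\]
has value $\langle g,1,0\rangle^+=X_g$. Its size is $2\|A\|+2\|B\|+O(1)$.

{\bf Legs.} Let $g_1,\ldots,g_{6k+1}$ be a leg of block $j$, with right arguments $v_1,\ldots,v_{6k+1}$. Put $g_0=x_{j-1}$ and $Z=X_{g_0}$. Define
\[
C_0=\Read,\qquad C_i=\Bind\big(C_{i-1},\Phi_{g_i}(\Read,p_{v_i})\big).
\]
Since $Z\subseteq X_{g_{i-1}}$, Proposition~\ref{p:values} shows by induction that $C_i$ has value $X_{g_i}$ in $M_Z$. Also $\|C_i\|=\|C_{i-1}\|+O(1)$.

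{\bf Blocks.} Combine the $512$ formulas $C_{6k+1}$ of block $j$ by applying $\Phi_g$ at each tree gate $g$. The resulting formula $B_j$ has value $X_{x_j}$ in $M_Z$, where $Z=X_{x_{j-1}}$. The tree has constant height, so $\|B_j\|=O(k)$. Finally, put $A_0=p_{x_0}$ and $A_j=\Bind(A_{j-1},B_j)$. By Proposition~\ref{p:values}, the value of $A_j$ in $M$ is $X_{x_j}$, and $\|A_j\|=\|A_{j-1}\|+O(k)$.\qed
\end{proof}

\section{Supports}\label{s:supports}
We now study the automorphisms of $F$. Bounding what a symmetric computation can do by means of small supports is a standard method; see~\cite{BGS}. The fact needed here is Proposition~\ref{p:support}: a cut of $\Lambda$ that is supported by a closed set of nodes is supported by at most one of them.

We use the following form of the back-and-forth theorem for dense colourings (see~\cite{Rosenstein}).
\begin{description}
\item[$(\mathbf{BF})$] Let $\chi$ colour $\Q$ so that every colour is dense, and let $\pi$ be a permutation of the colours. Every finite strictly increasing partial map $\psi$ on $\Q$ satisfying $\chi(\psi\gamma)=\pi\chi(\gamma)$ on its domain extends to an automorphism of $(\Q,<)$ satisfying this equation everywhere.
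\end{description}
Indeed, density allows any rational to be added to the domain or to the range of such a map.

For an automorphism $\psi$ of $(\Q,<)$ and $a\in K$, put $\psi\cdot a=a\circ\psi^{-1}$. Let $H$ be the group of all pairs $(\psi,c)$ with $c\in E$, with product $(\psi,c)(\psi',c')=(\psi\psi',c+\psi\cdot c')$. The pair $\eta=(\psi,c)$ acts on $\Q$ and on $K$ by
\[
\eta\gamma=\psi\gamma,\qquad\eta a=\psi\cdot a+c.
\]
Both actions preserve order, the second fixes $E$, and $(\eta a)(\eta\gamma)$ has the parity of $a(\gamma)$. Let $H_0=\{(\psi,0):\psi0=0\}$. This is the set of members of $H$ that fix both of the elements $0$ and $2\varepsilon$ of $K$.

Let $G$ be the group of all families $h=(h_v)$ of members of $H$, indexed by the nodes, such that
\begin{equation}\label{e:wire}
\chi_e(h_v\gamma)=h_g\,\chi_e(\gamma)\quad\text{for every wire $e$ from $v$ to $g$ and every $\gamma\in\Q$.}
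\end{equation}
Let $h$ act on the segments of $v$ through $h_v$. This action preserves the order of $\Lambda$ and the relations $\rho_1,\rho_2,\rho_3$. So $G$, acting in the same way on all tracks, acts on $F$ by automorphisms.

For a set $S$ of nodes, let $G_S$ be the subgroup of all $h\in G$ with $h_v\in H_0$ for every $v\in S$. Taking $\gamma=0$ in~(\ref{e:wire}) gives
\begin{equation}\label{e:fix}
h_ga_e=a_e\quad\text{whenever $h\in G$, $h_v\in H_0$ and $e$ is a wire from $v$ to $g$.}
\end{equation}
Hence $h_g\in H_0$ as soon as $h_v\in H_0$ for both arguments $v$ of $g$. Consequently $G_S=G_{\cl(S)}$.

For a closed set $S$ and a node $v$, define a subgroup $H(S,v)$ of $H$ by three cases.
\begin{description}
\item[Case 1:] $v\in S$. Then $H(S,v)=H_0$.
\item[Case 2:] $v\notin S$ and a wire $e$ goes from a node of $S$ to $v$. This wire is unique because $S$ is closed. Then $H(S,v)=\{\eta\in H:\eta a_e=a_e\}$.
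\item[Case 3:] otherwise. Then $H(S,v)=H$.
\end{description}
Every automorphism $\psi$ of $(\Q,<)$, subject to $\psi0=0$ in Case~1, can be {\em completed}\/ to a member $(\psi,c)$ of $H(S,v)$. Take $c=a_e-\psi\cdot a_e$ in Case~2 and $c=0$ in the other cases.

\begin{proposition}\label{p:extension}
Let $S$ be closed, let $v$ be a node and let $\eta\in H(S,v)$ preserve $\chi_v$, i.e.\ $\chi_v(\eta\gamma)=\chi_v(\gamma)$ for all $\gamma\in\Q$. Then $h_v=\eta$ for some $h\in G_S$.
\end{proposition}
\begin{proof}
We choose $h_u\in H(S,u)$ for every node $u$ so that~(\ref{e:wire}) holds. Put $h_v=\eta$, and let $h_u$ be the identity for each $u\neq v$ from which no path of wires leads to $v$. Then~(\ref{e:wire}) holds for all wires leaving $v$ or one of these nodes.

Treat each remaining node $u$ after all gates of which it is an argument. The elements $h_g$ chosen for these gates act componentwise on the colours of $\chi_u$, by a permutation $\pi$. By $(\mathbf{BF})$, there is $\psi$ with $\chi_u\circ\psi=\pi\circ\chi_u$. Suppose $u\in S$. For each wire $e$ from $u$ to a gate $g$, the gate $g$ falls under Case~1 or Case~2, so $h_ga_e=a_e$. Thus $\pi$ fixes $\chi_u(0)$, and $(\mathbf{BF})$ allows us to require $\psi0=0$ as well. Whether or not $u\in S$, we can now complete $\psi$ to $h_u\in H(S,u)$. Then~(\ref{e:wire}) holds for the wires leaving $u$.\qed
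\end{proof}

\begin{proposition}\label{p:support}
Let $S$ be closed and let $X\subseteq\Lambda$ be increasing and fixed by $G_S$. Then $X$ is fixed by $G_P$ for some $P\subseteq S$ with $|P|\leq1$.
\end{proposition}
\begin{proof}
If $X$ is a union of segments, take $P=\emptyset$. Otherwise exactly one segment $\Sigma$ meets both $X$ and its complement. Let $v$ be the node to which $\Sigma$ belongs, and put $Y=X\cap\Sigma$. We identify $\Sigma$ with $\Q$ or $K$.

In Case~1, let $P=\{v\}$. In Case~2, let $P$ consist of the argument of $v$ that lies in $S$. In Case~3, let $P=\emptyset$. Using~(\ref{e:fix}) in Case~2, we see that every $h\in G_P$ has $h_v\in H(S,v)$. It therefore suffices to show that $H(S,v)$ fixes $Y$. By Proposition~\ref{p:extension}, the members of $H(S,v)$ that preserve $\chi_v$ do fix $Y$.

{\bf We claim that for all $\eta=(\psi,c)\in H(S,v)$ and $z\in\Sigma$, there is $\eta'\in H(S,v)$ that preserves $\chi_v$ and satisfies $\eta'z\leq\eta z$.}
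Granting the claim, $z\in Y$ implies $\eta'z\in Y$ and hence $\eta z\in Y$. So every member of the group $H(S,v)$ maps $Y$ into itself, and therefore fixes it.

To prove the claim, we start with an observation.
\begin{description}
\item[$(\ast)$] Let $\gamma\in\Q$, with $\gamma\neq0$ in Case~1. There is $(\psi',c')\in H(S,v)$ that preserves $\chi_v$ and has $\psi'\gamma<\psi\gamma$. There is also one that has $\psi'\gamma>\psi\gamma$.
\end{description}
To see this, choose $\gamma'$ of the same colour as $\gamma$, on the required side of $\psi\gamma$. In Case~1, $\psi\gamma$ has the sign of $\gamma$, and we choose $\gamma'$ with this sign too. Apply $(\mathbf{BF})$, with $\pi$ the identity, to $\gamma\mapsto\gamma'$, together with $0\mapsto0$ in Case~1. Then complete the resulting automorphism.

Suppose $\Sigma=\Q$. If we are in Case~1 and $z=0$, let $\eta'$ be the identity. Otherwise apply $(\ast)$ with $\gamma=z$.

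Suppose $\Sigma=K$. In Case~3, let $\eta'$ be the translation by $2\min(0,\eta z-z)$. In Case~1 put $b=z(0)\varepsilon$, and in Case~2 put $b=a_e$. In both of these cases, every $(\psi',c')\in H(S,v)$ sends $z$ to $b+\psi'\cdot d$, where $d=z-b$. If $d=0$, let $\eta'$ be the identity. Otherwise let $\gamma$ be the largest rational with $d(\gamma)\neq0$. In Case~1 we have $d(0)=0$, so $\gamma\neq0$. By $(\ast)$, choose $\eta'=(\psi',c')$ with $\psi'\gamma<\psi\gamma$ if $d(\gamma)>0$, and with $\psi'\gamma>\psi\gamma$ if $d(\gamma)<0$. The largest rational at which $\psi'\cdot d$ and $\psi\cdot d$ differ is $\max(\psi'\gamma,\psi\gamma)$, and there $\psi'\cdot d$ has the smaller value. Hence $\eta'z<\eta z$.\qed
\end{proof}

\section{Optimality}\label{s:optimality}
Proposition~\ref{p:support} turns any $k$-formula for $A_m$ into a way of evaluating the circuit in which each subformula retains at most six nodes. We finish with a variant of the argument that a binary tree cannot be evaluated with few registers~\cite{PH}.

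\begin{proposition}\label{p:lower}
If a $k$-formula $B$ has the same truth set as $A_m$ in $M$ then $\#B\geq2^{m-1}$.
\end{proposition}
\begin{proof}
In this proof, subformulas are occurrences of subformulas of $B$. Two of them are {\em disjoint}\/ if neither contains the other.

{\bf We claim that each subformula $C$ can be given a set $P(C)$ of at most six nodes with the following properties.}
\begin{itemize}
\item The truth set of $C$ in $M$ is fixed by $G_{P(C)}$.
\item If $C$ is an atom then $P(C)$ contains no gate.
\item If $C=\star(C_1,\ldots,C_l)$ then $P(C)\subseteq\cl(S(C))$, where $S(C)=P(C_1)\cup\cdots\cup P(C_l)$.
\end{itemize}
Put $P(p_v)=\{v\}$, and give the empty set to the other atoms. Let $C=\star(C_1,\ldots,C_l)$. By $(\mathbf{INV})$, its truth set is fixed by $G_{S(C)}=G_{\cl(S(C))}$. This truth set is described by six increasing subsets of $\Lambda$, namely its traces on tracks $1$ to $5$ and the complement of its trace on track $6$. Apply Proposition~\ref{p:support} to each of them, and let $P(C)$ be the union of the six sets obtained. This proves the claim. Notice that $|S(C)|\leq6k$.

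{\bf We claim that $x_m\in\cl(P(B))$.}
Suppose not, and put $S=\cl(P(B))$. Complete $\gamma\mapsto\gamma+1$ to a member of $H(S,x_m)$. It preserves $\chi_{x_m}$, because no wire leaves $x_m$. By Proposition~\ref{p:extension}, some member of $G_S$ moves $X_{x_m}$. But $X_{x_m}$ is the value of $B$, which $G_S$ fixes: a contradiction.

A gate in a leg {\em covers}\/ that leg. A tree gate {\em covers}\/ the legs whose last gates are the leaves of its subtree. Let $\cov_j(S)$ be the number of legs of block $j$ that are covered by members of $S$.

{\bf We claim that for all sets $S$ and $P$ of nodes with $|S|\leq6k$ and $|P|\leq6$,}
\begin{description}
\item[$\mathbf{(a)}$] if $x_j\in\cl(S)$ then $\cov_j(S)=512$,
\item[$\mathbf{(b)}$] if $P\subseteq\cl(S)$ and $\cov_j(S)\leq504$ then $\cov_j(P)\leq504$.
\end{description}
Consider a leg that no member of $S$ covers, and suppose that a tree gate in $\cl(S)$ covers it. Follow arguments from this gate to the last gate of the leg, and then along the leg. No gate on this path is in $S$, so each of them has both arguments in $\cl(S)$. Thus all $6k+1$ right arguments along the leg are in $\cl(S)$. Being inputs, they are in $S$, which is impossible. So the tree gates in $\cl(S)$ cover only legs that members of $S$ cover. This gives $\mathbf{(a)}$.

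Under the hypotheses of $\mathbf{(b)}$, it also gives $\cov_j(P)\leq\cov_j(S)+6<512$, since every other gate covers just one leg. The sets of legs covered by single gates are pairwise nested or disjoint, and their sizes are powers of $2$. Hence $\cov_j(P)$ is a sum of at most six powers of $2$, and has at most six digits $1$ in binary. The largest such number below $512$ is $256+128+64+32+16+8=504$. This gives $\mathbf{(b)}$.

For $1\leq j\leq m$, call a subformula $C$ {\em $j$-active}\/ if $P(C)$ contains a gate of one of the blocks $j,\ldots,m$. No atom is $j$-active. By $\mathbf{(a)}$ applied to $P(B)$, the formula $B$ is $m$-active.

{\bf We claim that for $1\leq j<m$, every $(j+1)$-active subformula contains two disjoint $j$-active subformulas.}
It suffices to consider a minimal $(j+1)$-active subformula $C$. Then $\cl(S(C))$ contains a gate of a block after block $j$, whereas $S(C)$ contains no such gate. Following left arguments from that gate, we stay in $\cl(S(C))$ until we reach $x_j$. So $\cov_j(S(C))=512$, by $\mathbf{(a)}$.

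Suppose that $C$ contains no two disjoint $j$-active subformulas. Then every non-atomic subformula $D$ of $C$ has at most one $j$-active immediate subformula. Hence $\cov_j(S(D))$ is either $0$ or $\cov_j(P(D'))$ for some immediate subformula $D'$ of $D$. Starting from the atoms and using $\mathbf{(b)}$, we obtain by induction that $\cov_j(S(D))\leq504$ and $\cov_j(P(D))\leq504$ for all such $D$. For $D=C$ this is a contradiction, which proves the claim.

Applying the last claim for $j=m-1,\ldots,1$, we find $2^{m-1}$ pairwise disjoint $1$-active subformulas of $B$. Each of them has a main connective, so $\#B\geq2^{m-1}$.\qed
\end{proof}

\begin{proposition}[Trade-off between arity and size]\label{p:main}
There is $\alpha>0$ such that for all $n\geq k\geq2$,
\[
2^{\alpha n/k-2}\leq\cost_{\Cequ}(n,k)\leq\cost_{\Cmin}(n,k)\leq2^{10n/k}.
\]
\end{proposition}
\begin{proof}
The last inequality is Proposition~\ref{p:upper}, and the middle one holds because $\Cequ\subseteq\Cmin$. For the first, let $\alpha=1/\kappa$, with $\kappa$ as in Proposition~\ref{p:formula}, and let $m=\lfloor\alpha n/k\rfloor$. If $m=0$ then the left side is below $1$, while the cost is at least $1$ because $\top$ is not equivalent to an atom. If $m\geq1$ then $\|A_m\|\leq n$. Since $M$ is based on a frame in $\Cequ$, Proposition~\ref{p:lower} gives $\cost_{\Cequ}(n,k)\geq2^{m-1}\geq2^{\alpha n/k-2}$.\qed
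\end{proof}

\section{Conclusion}
Over $\Cmin$ and $\Cequ$, reduction by invariant connectives needs arity exactly $2$ for $\square$ and exactly $3$ for $\triangleleft$, and no fixed arity makes it subexponential. Three questions remain open.

First, the frames used for Propositions~\ref{p:binary} and~\ref{p:main} are infinite, and the proofs depend on this, since a finite chain has no nontrivial automorphism. We do not know whether these lower bounds hold when equivalence is required over finite frames only.

Second, the formulas $A_m$ use a number of atoms proportional to their size. Some dependence on $k$ is unavoidable, because a formula with at most $k$ atoms defines a single invariant connective of arity at most $k$. One may ask whether $O(k)$ atoms suffice for the same lower bound.

Third, Proposition~\ref{p:lower} relies on heredity, which forces every truth set in $M$ to consist of six cuts. With classical negation, one truth set could record arbitrarily many cuts. Our proof therefore leaves open whether the same trade-off holds for classical public announcement logic.

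\end{document}
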